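\documentclass[10pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\DP}{\mathrm{DP}_{\!d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Nonlinear ICA for Mixtures With Memory]{Nonlinear Independent Component Analysis\\ for Controlled Differential Equations}
\author{Claude}
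\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the blind recovery of a multidimensional source from the response of an unknown nonlinear controlled differential equation which it drives. Such mixtures depend on the whole past of the source, and they include smooth instantaneous mixtures as a special case. For differentiable, locally nondeterministic sources with sufficiently large support, we show that independence identifies the source up to permutation and monotone scaling if and only if no two of its components can be rescaled to Gaussian processes with the same covariance. More generally, every invertible controlled transformation that preserves independence is memoryless and mixes only such Gaussian components. Both results assume that at most two components have the critical regularity $3/2$, and the second is false without a restriction of this kind. No densities, stationarity, Markov property or auxiliary variables are needed. This carries the identifiability theorem of Schell and Oberhauser over to a setting which they left open.
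\end{abstract}

\maketitle

\section{Introduction}
\noindent
Many measured signals are the response of a dynamical system to inputs that cannot be observed. A standard model for the response $X$ to an input $S=(S^1,\ldots,S^d)$ is the controlled differential equation
\begin{equation}\label{cde}
\mathrm{d}X_t=\sum_{i=1}^d V_i(X_t)\,\mathrm{d}S^i_t,\qquad X_0=x_0 .
\end{equation}
When the vector fields $V_i$ are as unknown as the input, this poses a problem of blind source separation:
\begin{center}
\emph{Does the independence of $S^1,\ldots,S^d$ determine them from $X$, and up to which ambiguity?}
\end{center}

\begin{example}\label{ex:body}
A rigid body is turned about its own three axes by three independent motors, and we record its orientation $X_t\in\mathrm{SO}(3)$. If $S^i_t$ is the total angle delivered by motor $i$, then $\dot X=X[\dot S]_\times$, where $[a]_\times b=a\times b$. Rotations do not commute, so $X_t$ is not a function of $S_t$. It depends on the order in which the motors have acted.
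\end{example}

\noindent
Independent Component Analysis (ICA) answers the above question for memoryless mixtures $X_t=f(S_t)$. Comon \cite{COM} treated linear $f$. For nonlinear $f$, Hyv\"arinen and Morioka \cite{HYM} showed that temporal dependence within the sources can restore identifiability, and Schell and Oberhauser \cite{SO} proved a general theorem of this kind for stochastic processes. In their conclusion, they name the recovery of an independent-component control from the response of \eqref{cde} as a direction for further work. We solve this problem for a broad class of differentiable sources. Our contributions are the following.

\begin{description}[leftmargin=1.5em]
\item[Identifiability Under Mixing With Memory] The independence criterion of \cite{SO} remains valid when both the mixing and the candidate demixing are controlled differential equations, on a state space of any finite dimension (Theorem \ref{thm:main}). The remaining ambiguity is still only a permutation and a memoryless monotone scaling.
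\item[A Necessary and Sufficient Condition] Within our source class, the criterion fails exactly when two components are rescalings of Gaussian processes with the same covariance. We also determine all independence-preserving transformations in that case (Theorem \ref{thm:class}).
\item[Limits of the Extension] The source conditions of \cite{SO} do not suffice for mixing with memory, and at the regularity $3/2$ there are independence-preserving transformations that do have memory (Section \ref{sec:counter}).
\end{description}

\noindent
Section \ref{sec:summary} describes the results informally, and Section \ref{sec:memoryless} recalls the memoryless theory. We set up the model in Section \ref{sec:model} and prove the main theorems in Section \ref{sec:core}. Section \ref{sec:examples} contains examples and counterexamples, and Section \ref{sec:conclusion} lists what remains open. The more technical proofs are in the appendix.

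\section{Summary of Contribution}\label{sec:summary}

\subsection{Identifiability (Theorems \ref{thm:main}, \ref{thm:class})}
An observer of \eqref{cde} tries to undo the mixing by forming path integrals $Y^j=\int\omega^j(\mathrm{d}X)$. Then $\dot Y=A(X)\dot S$ for a matrix $A(X)$ which may depend on the entire past of $S$. We show that if $Y$ has independent components, then
\[
Y_t=\alpha\big(O\,\Phi(S_t)\big)\qquad\text{for all }t .
\]
Here $\alpha$ and $\Phi$ act componentwise, and $O$ is a constant orthogonal matrix which mixes only Gaussian components of $\Phi(S)$ with equal covariances.

\subsection{Scope}
Each component of the source is assumed to have an \emph{order} $H>1$. Roughly, its paths are $H$-H\"older and its forecast error at horizon $h$ has size $h^H$. Examples are Mat\'ern processes, integrated fractional Brownian motions, and their perturbations by arbitrary bounded path-dependent drifts. This is a different source class from that of \cite{SO}, which allows rough paths, and we work with smooth rather than $C^2$ transformations. Thus our theorem extends the conclusion of \cite{SO} to a much larger class of mixtures, but does not contain their theorem in full. Example \ref{ex:ou} shows that some change of the source conditions is unavoidable.

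\subsection{Notation}
Time runs through $[0,1]$, $d\geq2$, and $L^1=L^1([0,1];\R^d)$. A process is \emph{IC} if its components are mutually independent. Vector fields act on functions as derivations, and $e^{aV}$ is the flow of $V$. We write $\DP$ for the set of maps $s\mapsto(\alpha_j(s_{\pi(j)}))_{j\leq d}$, where $\pi$ is a permutation and the $\alpha_j$ are smooth diffeomorphisms of $\R$. We write $Y\in\DP\cdot S$ if $Y=\varrho(S)$ almost surely for a deterministic $\varrho\in\DP$. As $h\downarrow0$, the symbol $O^*(a)$ means $O(h^{-\eps}a)$ for every $\eps>0$, and $O(h^\infty)$ means $O(h^n)$ for every $n$.

\section{The Memoryless Framework}\label{sec:memoryless}
\noindent
Linear ICA rests on the Darmois--Skitovich theorem \cite{DAR,SKI}: if $\zeta_1,\ldots,\zeta_n$ are independent real random variables and $\sum a_i\zeta_i$ is independent of $\sum b_i\zeta_i$, then each $\zeta_i$ with $a_ib_i\neq0$ is Gaussian, possibly degenerate. Our point of comparison is the following nonlinear result.

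\begin{theorem}[{Schell and Oberhauser \cite[Theorems 2 and 3]{SO}}]\label{thm:SO}
Let $S$ be a continuous IC process which is $\alpha$-, $\beta$- or $\gamma$-contrastive and whose spatial support has convex connected components. Let $X=f(S)$ and $Y=g(X)$, where $f$ and $g$ are $C^2$-diffeomorphisms near the respective supports. Then $Y$ is IC if and only if it almost surely equals $S$ up to a permutation and monotone scaling of the components.
\end{theorem}

\noindent
Contrastivity requires certain pairs $(S_s,S_t)$ to have $C^2$ densities with non-degenerate mixed log-derivatives. The proof applies the change-of-variables formula to $(S_s,S_t)\mapsto(Y_s,Y_t)$. Under \eqref{cde} no such finite-dimensional map exists, so a different argument is needed.

\section{Modelling Mixtures and Sources}\label{sec:model}

\subsection{Controlled Mixtures}
Let $M$ be a smooth manifold, for instance $\R^n$. We call smooth vector fields $V_1,\ldots,V_d$ on $M$ \emph{complete} if $\dot x=\sum_iV_i(x)e^i$ has a solution on $[0,1]$ for each initial point and each \emph{control} $e\in L^1$. We call these solutions \emph{trajectories}.

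\begin{definition}[Controlled Mixture, Demixing]\label{def:mix}
Let $S$ have $C^1$ paths and $S_0=0$. A \emph{controlled mixture} of $S$ is the solution $X$ of \eqref{cde} for complete vector fields $V_i$ and some $x_0\in M$. A \emph{demixing} of $X$ is a process $Y^j_t=\int_0^t\omega^j(\mathrm{d}X)$, $j\leq d$, where the $\omega^j$ are smooth one-forms such that the matrix $A_{ji}=\omega^j(V_i)$ has an inverse $B$ at each point of $M$, and the vector fields $W_j=\sum_iB_{ij}V_i$ are complete.
\end{definition}

\noindent
The relation between the \emph{source} $S$ and the \emph{output} $Y$ is symmetric:
\begin{equation}\label{sym}
\dot X=\sum_iV_i(X)\dot S^i=\sum_jW_j(X)\dot Y^j,\qquad \dot Y=A(X)\dot S,\qquad \dot S=B(X)\dot Y .
\end{equation}
By Gronwall's inequality, $\dot S\mapsto\dot Y$ is a homeomorphism of $L^1$. It is causal in both directions, so $S$ and $Y$ generate the same filtration. Completeness is automatic if $M$ is compact, or if $M=\R^n$, the $V_i$ grow at most linearly and $B$ is bounded. If the $V_i$ are pointwise linearly independent, then $Y=S$ is one of the demixings. The memoryless model, with smooth diffeomorphisms $f,g$ of $\R^d$, is the case $V_i=(\partial_if)\circ f^{-1}$, $\omega^j=\mathrm{d}g_j$.

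Let $\cR$ be the set of points on trajectories from $x_0$, with the topology induced by $M$. Trajectories can be concatenated and reparametrised in time, so the flows of the $V_k$ and $W_l$ preserve $\cR$. An identity between smooth functions that holds on an open subset of $\cR$ may therefore be differentiated along these fields. A function annihilated on $\cR$ by all $V_k$ is constant on $\cR$.

\subsection{Sources: Basic Notions and Assumptions}
We write $\PP_t$, $\E_t$ and $\Var_t$ for the regular conditional law, mean and variance given the path up to time $t$.

\begin{definition}[Admissible Sources]\label{def:adm}
A real process $Z$ with $Z_0=0$ is \emph{admissible of order $H>1$} if the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} For each $\gamma<H$, the H\"older norm $\|Z\|_{C^\gamma}$ has finite moments of all orders.
\item\label{A2} For each $\gamma>H$ there are $h_0>0$ and a random variable $c>0$ such that $\Var_t(Z_{t+h})\geq c\,h^{2\gamma}$ almost surely, whenever $0<h\leq h_0$ and $0\leq t\leq1-h$.
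\item\label{A3} The law of $\dot Z$ has full support in $L^1([0,1];\R)$.
\item\label{A4} There is $L$ such that for each $t\in(0,1)$, almost surely, $\PP_t(\int_t^1|\dot Z|\leq\eps)\geq\exp(-\eps^{-L})$ for all sufficiently small $\eps$.
\end{enumerate}
An \emph{admissible source} is an IC process $S$ whose components are admissible, of orders $H_1,\ldots,H_d$.
\end{definition}

\noindent
Condition \ref{A2} is a one-sided form of local nondeterminism \cite{BER}. Condition \ref{A4} says that the source can almost come to rest, and it is used only in Lemma \ref{lem:long}.

\begin{definition}[Gaussian Twins]
Two components $S^i,S^k$, $i\neq k$, are \emph{Gaussian twins} if there are smooth diffeomorphisms $\Phi_i,\Phi_k$ of $\R$ such that $\Phi_i(S^i)$ and $\Phi_k(S^k)$ are Gaussian processes with the same covariance function.
\end{definition}

\begin{assumption}\label{ass}
At most two of the orders $H_1,\ldots,H_d$ are equal to $3/2$.
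\end{assumption}

\section{An Identifiability Theorem for Controlled Mixtures}\label{sec:core}

\subsection{Overview}
We condition on the past and compare the forecast errors of $S^i$ and $Y^j$ over a short horizon. Their cross-spectrum can be computed in two ways, by resampling $S^i$ or by resampling $Y^j$. At leading order, the comparison sorts sources and outputs into blocks on which $A$ is a rescaled orthogonal matrix. At the next order we use that a power spectrum is real while a causal filter shifts phases. This forces the orthogonal matrix to be constant, and rules out every coupling of finite order between different blocks. A small-ball argument then removes any remaining memory.

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Let $S$ be an admissible source which satisfies Assumption \ref{ass}. If no two components of $S$ are Gaussian twins, then for every controlled mixture $X$ of $S$ and every demixing $Y$ of $X$,
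\begin{equation}\label{main}
Y\in\DP\cdot S\qquad\text{if and only if}\qquad Y\text{ has independent components.}
\end{equation}
If two components are Gaussian twins, then \eqref{main} already fails in the memoryless model.
\end{theorem}

\noindent
This follows from a description of all demixings with independent components.

\begin{theorem}\label{thm:class}
Let $S$ be an admissible source which satisfies Assumption \ref{ass}, and let $Y$ be a demixing of a controlled mixture of $S$. Then $Y$ is IC if and only if, almost surely,
\begin{equation}\label{class}
Y^j_t=\alpha_j\Big(\sum_{i=1}^dO_{ji}\,\Phi_i(S^i_t)\Big)\qquad\text{for all $t$ and $j$},
\end{equation}
where the $\alpha_j$ and $\Phi_i$ are smooth diffeomorphisms of $\R$ and $O$ is an orthogonal matrix with the following property: if $i\neq k$ and $O_{ji}O_{jk}\neq0$ for some $j$, then $\Phi_i(S^i)$ and $\Phi_k(S^k)$ are Gaussian processes with the same covariance function.
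\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every element of $\DP\cdot S$ is IC. Without twins, each row of the matrix $O$ in \eqref{class} has a single non-zero entry, which gives the converse. If $S^1,S^2$ are twins, take $X=S$ and
\begin{equation}\label{twin}
g(x)=\big(\Phi_1(x_1)+\Phi_2(x_2),\ \Phi_1(x_1)-\Phi_2(x_2),\ x_3,\ldots,x_d\big).
\end{equation}
The first two components of $Y=g(X)-g(0)$ are jointly Gaussian and uncorrelated. So $Y$ is IC, but $Y\notin\DP\cdot S$.
\end{proof}

\begin{remark}
Random initial values are handled by conditioning. Suppose that $X_0$ is a function of $S_0$, and that $Y$ starts from an injective function of $S_0$. Conditioning on $S_0$ preserves the IC property of both $S$ and $Y$. The theorems then apply whenever the conditional laws of $S-S_0$ satisfy their hypotheses, with maps that may depend on $S_0$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:class}}\label{sec:proof}
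The `if' direction holds because an orthogonal matrix maps independent Gaussian processes with a common covariance to independent processes. From now on, let $S$ be admissible and $Y$ be IC.

\subsubsection*{Step 1: Forecast errors}
Since $S$ and $Y$ generate the same filtration, both are IC under $\PP_t$, and the $\PP_t$-law of each of their components depends only on that component's own past. Fix a rational $t\in(0,1)$ and a past outside a null set, and put $x=X_t$, $p=\dot S_t$ and $q=A(x)p$. Implied constants may depend on this past.

We call the pairs $(x,p)$ so obtained \emph{typical}. They are dense in $\cR\times\R^d$. Indeed, given $(x,p)$, take a control which reaches $x$ at time $1/2$ and equals $p$ afterwards. By \ref{A3}, with positive probability $\dot S$ is at $L^1$-distance less than $\eps^2$ from it. Then $|\dot S_t-p|<\eps$ for some rational $t\in(1/2,1/2+\eps)$, and $X_t$ is close to $x$.

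For small $h$ put $\ell=(\log h)^2$ and $\rho(u)=e^{-u}\chi(u-\ell)$, where $\chi$ is a fixed smooth non-increasing function equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. On the complex space $\mathcal H=L^2([0,\ell],\rho^2\mathrm{d}u)$, with norm $\|\cdot\|$, define
\[
Kf(u)=\int_0^uf,\qquad \hat f(\xi)=\int_0^\ell\rho(u)e^{-\mathrm{i}\xi u}f(u)\,\mathrm{d}u,\qquad z=1+\mathrm{i}\xi\quad(\xi\in\R).
\]
We have $\|K\|\leq1$, because $\rho(u)\leq e^{r-u}\rho(r)$ for $r\leq u$.

Let $s_i\in\mathcal H$ be the path $u\mapsto S^i_{t+hu}-S^i_t$ minus its $\PP_t$-mean. Define $y_j$ in the same way from $Y^j$, except that the increment path is first replaced by $0$ if its supremum norm exceeds $1$. Set
\[
v_i=\E_t\|s_i\|^2,\quad w_j=\E_t\|y_j\|^2,\qquad P_i=\E_t|\hat s_i|^2,\quad Q_j=\E_t|\hat y_j|^2,\qquad C_{ji}=\E_t\big[\hat y_j\overline{\hat s_i}\big].
\]
Thus $v_i$ is a function of the past of $S^i$ alone, and $w_j$ of the past of $Y^j$ alone. Fix $0<\delta<\min(1,H_1-1,\ldots,H_d-1)$. For a pair $(j,i)$ define, at the point $x$,
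\begin{align*}
\beta&=\sum_kp_kV_kA_{ji},&\lambda&=\sum_kp_k(V_iA_{jk}-V_kA_{ji}),\\
\tilde\beta&=\sum_lq_lW_lB_{ij},&\tilde\lambda&=\sum_lq_l(W_jB_{il}-W_lB_{ij}).
\end{align*}
All estimates below are uniform in $\xi$. The next two lemmas are proved in Appendices \ref{app:resample} and \ref{app:spec}.

\begin{lemma}[Resampling]\label{lem:resample}
For every sesquilinear form $\fb$ on $\mathcal H$ of norm $O^*(1)$,
\[
\E_t\,\fb(y_j,s_i)=\E_t\,\fb\big((A_{ji}+h\beta u+h\lambda K)s_i,\,s_i\big)+O^*(h^{1+\delta}v_i)+O(h^\infty),
\]
where $u$ acts by multiplication. Likewise,
\[
\E_t\,\fb(s_i,y_j)=\E_t\,\fb\big((B_{ij}+h\tilde\beta u+h\tilde\lambda K)y_j,\,y_j\big)+O^*(h^{1+\delta}w_j)+O(h^\infty).
\]
\end{lemma}

\begin{lemma}[Spectra]\label{lem:spec}
We have $v_i=h^{2H_i+o(1)}$. Moreover, for real constants $b,c$ and $\eps>0$:
\begin{enumerate}[label=\upshape(\roman*)]
\item if $c\,\im(z^{-n})P_i=O(h^{2H_i+\eps})$ for an integer $n\geq1$, then $c=0$;
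\item if $\frac b2P_i'+c\,\im(z^{-1})P_i=O(h^{2H_i+\eps})$, then $c=-(H_i+\frac12)b$.
\end{enumerate}
\end{lemma}

\noindent
Taking for $\fb$ the inner product gives
\begin{equation}\label{var}
\big(A_{ji}+O^*(h)\big)v_i=\big(B_{ij}+O^*(h)\big)w_j+O(h^\infty).
\end{equation}
For each $j$ there is an $i$ with $A_{ji}B_{ij}\neq0$, since $\sum_iA_{ji}B_{ij}=1$. So $w_j$, like $v_i$, is bounded below by a power of $h$, and we may drop the terms $O(h^\infty)$.

Next take $\fb(f,g)=\hat f(\xi)\overline{\hat g(\xi)}$ and its $\xi$-derivative. We have $\widehat{uf}=\mathrm{i}\hat f'$, and integration by parts gives $\widehat{Kf}=\hat f/z+O(h^\infty)\sup|f|$. Hence
\begin{gather}
C_{ji}=A_{ji}P_i+O^*(hv_i),\qquad C'_{ji}=A_{ji}P'_i+O^*(hv_i),\label{zero}\\
\im C_{ji}=h\Big(\tfrac\beta2P_i'+\lambda\im(z^{-1})P_i\Big)+O^*(h^{1+\delta}v_i).\label{first}
\end{gather}
The same formulae hold with $(\overline{C_{ji}},B_{ij},\tilde\beta,\tilde\lambda,Q_j,w_j)$ in place of $(C_{ji},A_{ji},\beta,\lambda,P_i,v_i)$.

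\subsubsection*{Step 2: Blocks}
Call a non-empty open set $U\subseteq\cR$ \emph{plain} if each entry of $A$ and $B$ vanishes either everywhere or nowhere on $U$. The union of the plain sets is dense in $\cR$. Fix a plain set $U$, and \emph{link} source $i$ to output $j$ if $A_{ji}B_{ij}\neq0$ on $U$. A \emph{block} $(I,J)$ is a connected component of this bipartite graph, with sources $I$ and outputs $J$.

\begin{lemma}\label{lem:block}
Each block $(I,J)$ has the following properties.
\begin{enumerate}[label=\upshape(\roman*)]
\item $|I|=|J|$, all sources in $I$ have the same order $H$, and $w_j=h^{2H+o(1)}$ for $j\in J$ at typical points of $U$.
\item There are smooth positive functions $\sigma_i,\tau_j$ near $U$ such that for all $i\in I$ and $j\in J$ we have $w_j/v_i\to\tau_j^2/\sigma_i^2$ at typical points of $U$, and $A_{ji}\sigma_i^2=B_{ij}\tau_j^2$ on $U$.
\item If $j\in J$, $k\notin I$ and $A_{jk}\neq0$ on $U$, then $H_k>H$.
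\end{enumerate}
\end{lemma}
\begin{proof}
All row and column sums of $(A_{ji}B_{ij})$ equal $1$, so $|I|=|J|$. On a link, \eqref{var} gives $w_j/v_i\to A_{ji}/B_{ij}\neq0$, which proves (i). Define $\sigma,\tau$ by setting one $\sigma_i$ equal to $1$ and $\tau_j/\sigma_i=|A_{ji}/B_{ij}|^{1/2}$ along a spanning tree. This gives the limits in (ii). The identity in (ii) follows from \eqref{var} at typical points, and on $U$ by continuity. In (iii) we have $B_{kj}=0$, so $v_k=O^*(hw_j)$ by \eqref{var}.
\end{proof}

\noindent
Since each forecast variance depends on one component only, the scales $\sigma,\tau$ are strongly constrained. The following lemma is proved in Appendix \ref{app:scale}.

\begin{lemma}[Scales]\label{lem:scale}
Let $(I,J)$ be a block with $|I|\geq2$, and let $x\in U$. Choose $i'\in I\setminus\{i\}$ and $j'\in J\setminus\{j\}$, and put
\[
\phi_i(a)=\sigma_{i'}(x)\,\frac{\sigma_i}{\sigma_{i'}}(e^{aV_i}x),\qquad \psi_j(a)=\tau_{j'}(x)\,\frac{\tau_j}{\tau_{j'}}(e^{aW_j}x).
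\]
Then every solution $(X,S,Y)$ of \eqref{sym} which starts at $(x,0,0)$ and has sufficiently small $\|\dot S\|_{L^1}$ satisfies
\begin{equation}\label{scale}
\frac{\tau_j}{\sigma_i}(X)=\frac{\psi_j(Y^j)}{\phi_i(S^i)}\qquad(i\in I,\ j\in J).
\end{equation}
If $U=\cR$, no smallness is needed.
\end{lemma}

\subsubsection*{Step 3: Rotations are constant}
Call a block \emph{closed} if $A_{jk}=0$ on $U$ for all $j\in J$, $k\notin I$. Then also $B_{il}=0$ for $i\in I$, $l\notin J$, and the submatrices $A_{JI}$ and $B_{IJ}$ are inverse to each other. By Lemma \ref{lem:block}(ii), the matrix
\begin{equation}\label{O}
O_{ji}=A_{ji}\sigma_i/\tau_j=B_{ij}\tau_j/\sigma_i\qquad(j\in J,\ i\in I)
\end{equation}
of a closed block is therefore orthogonal at every point of $U$. The next lemma is the only place where Assumption \ref{ass} enters.

\begin{lemma}\label{lem:rigid}
For a closed block with $|I|\geq2$, we have $V_kO=0$ on $U$ for all $k\leq d$. Consequently, in the situation of Lemma \ref{lem:scale},
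\begin{equation}\label{local}
\int_0^{Y^j}\frac{\mathrm{d}a}{\psi_j(a)}=\sum_{i\in I}O_{ji}(x)\int_0^{S^i}\frac{\mathrm{d}a}{\phi_i(a)}\qquad(j\in J).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{zero}, its counterpart and the connectedness of the block, the functions $P_i/\sigma_i^2$ and $Q_j/\tau_j^2$ all agree up to $O^*(h^{2H+1})$, and so do their derivatives. Now add \eqref{first} to its counterpart. The left-hand sides cancel, so Lemma \ref{lem:spec}(ii) gives
\begin{equation}\label{key}
\sigma_i^2\lambda+\tau_j^2\tilde\lambda=-\big(H+\tfrac12\big)\big(\sigma_i^2\beta+\tau_j^2\tilde\beta\big)\qquad(i\in I,\ j\in J).
\end{equation}
This holds at typical pairs, and hence on all of $U\times\R^d$.

Fix $x\in U$. After multiplying sources and outputs by constants, we may assume that $\sigma_i(x)=\tau_j(x)=1$ throughout the block. Differentiating \eqref{O} and using \eqref{scale}, we find at $x$ that
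\begin{align*}
V_kA_{ji}&=V_kO_{ji}+A_{ji}\big(\psi_j'(0)A_{jk}-\phi_i'(0)\delta_{ik}\big),\\
W_lB_{ij}&=W_lO_{ji}+B_{ij}\big(\phi_i'(0)B_{il}-\psi_j'(0)\delta_{jl}\big).
\end{align*}
The last terms vanish for $k\notin I$ and $l\notin J$, and are otherwise symmetric in $(i,k)$ and $(j,l)$, respectively. Writing $\partial_p=\sum_kp_kV_k=\sum_lq_lW_l$, we obtain
\begin{equation}\label{coef}
\begin{aligned}
\lambda&=\sum_{k\in I}p_kV_iO_{jk}-\partial_pO_{ji},&\qquad\beta+\tilde\beta&=2\,\partial_pO_{ji},\\
\tilde\lambda&=\sum_{l\in J}q_lW_jO_{li}-\partial_pO_{ji},&\beta-\tilde\beta&=2O_{ji}\big(\psi_j'(0)q_j-\phi_i'(0)p_i\big).
\end{aligned}
\end{equation}
If $p$ vanishes on $I$, then $q$ vanishes on $J$, and \eqref{key} reads $(2H-1)\partial_pO_{ji}=0$. Thus $V_kO=0$ for $k\notin I$.

For $p,p',p''\in\R^I$ put $\Gamma(p;p',p'')=\langle Op',(\partial_pO)p''\rangle$. This is antisymmetric in $(p',p'')$, because $O$ is orthogonal. Let $p'$ be row $j$ of $O$, and let $p''$ be the $i$-th unit vector. Then $W_jO=\partial_{p'}O$ by the previous paragraph, and \eqref{coef} becomes
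\begin{equation}\label{lam}
\partial_pO_{ji}=\Gamma(p;p',p''),\qquad\lambda=\Gamma(p'';p',p)-\partial_pO_{ji},\qquad\tilde\lambda=\Gamma(p';p,p'')-\partial_pO_{ji}.
\end{equation}
Inserting this into \eqref{key} yields
\begin{equation}\label{cyc}
2H\,\Gamma(p;p',p'')=\Gamma(p;p',p'')+\Gamma(p';p'',p)+\Gamma(p'';p,p').
\end{equation}
By linearity, \eqref{cyc} holds for all $p,p',p''\in\R^I$. Its right-hand side $\Sigma$ is an alternating three-form, and summing \eqref{cyc} cyclically gives $2H\Sigma=3\Sigma$. So $\Sigma=0$ if $H\neq3/2$. If $H=3/2$, then $|I|=2$ by Assumption \ref{ass}, and again $\Sigma=0$. Hence $\Gamma=0$, and $V_kO=0$ for all $k$.

Finally, $O$ is constant along trajectories in $U$, so \eqref{scale} and \eqref{O} give $\dot Y^j/\psi_j(Y^j)=\sum_iO_{ji}(x)\dot S^i/\phi_i(S^i)$. This integrates to \eqref{local}.
\end{proof}

\subsubsection*{Step 4: Blocks do not interact}
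Define the \emph{depth} $m$ of a block as follows. If the block is not closed, then $m=0$. If it is closed and $|I|\geq2$, then $m=\infty$. For a closed block $(\{i\},\{j\})$, let $m\geq1$ be the least integer such that $V_kV_i^{m-1}A_{ji}\not\equiv0$ on $U$ for some $k\neq i$, and let $m=\infty$ if there is none. The following lemma is proved in Appendix \ref{app:resp}.

\begin{lemma}[Response]\label{lem:resp}
Let $(I,J)$ have depth $m$, and let $0\leq n\leq m$ be finite. At typical pairs with $x\in U$, and for $i\in I$, $j\in J$, $k\notin I$, $l\notin J$, there are real $c,\tilde c$, independent of $h$ and $\xi$, such that
\[
C_{jk}=c\,(h/z)^nP_k+O^*(h^{n+\delta}v_k),\qquad \overline{C_{li}}=\tilde c\,(h/z)^nQ_l+O^*(h^{n+\delta}w_l).
\]
If $n=m$, then $c\neq0$ for some choice of $j$, $k$ and the typical pair.
\end{lemma}

\begin{lemma}\label{lem:depth}
Every block has infinite depth.
\end{lemma}
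\begin{proof}
Suppose not. Choose a block $(I,J)$, of depth $m$ and order $H$, for which $m-2H$ is minimal. Choose $j\in J$, $k\notin I$ and a typical pair with $c\neq0$ in Lemma \ref{lem:resp}. Let the block of source $k$ have depth $m'$ and order $H'$. By minimality there is a finite $0\leq n\leq m'$ with $n+2H\geq m+2H'$. Applying Lemma \ref{lem:resp} to both blocks gives
\[
c\,(h/z)^mP_k=\tilde c\,(h/\bar z)^nQ_j+O^*(h^{m+2H'+\delta}).
\]
Multiply by $z^{-n}$. The first term on the right becomes real, so
\[
c\,\im(z^{-m-n})P_k=O^*(h^{2H'+\delta}).
\]
By Lemma \ref{lem:spec}(i), this forces $m=n=0$. But then $A_{jk}=c\neq0$ and $H\geq H'$, contrary to Lemma \ref{lem:block}(iii).
\end{proof}

\subsubsection*{Step 5: From local to global}
On a plain set, all blocks are now known to be closed. There, each function $G_{ji}=A_{ji}B_{ij}$ equals $0$, $1$ or $O_{ji}^2$, so $V_kG_{ji}=0$ for all $k$ by Lemma \ref{lem:rigid}. By density this holds on $\cR$, and $G$ is constant on $\cR$. If $G_{ji}=0$, then $A_{ji}=B_{ij}=0$ on each plain set, by closedness or by \eqref{O}, and hence on $\cR$. So $\cR$ itself is plain, and we take $U=\cR$ and $x=x_0$.

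Consider a block with $|I|\geq2$, and put $\Phi_i(s)=\int_0^s1/\phi_i$ and $\Psi_j(y)=\int_0^y1/\psi_j$. By \eqref{local},
\[
\Psi_j(Y^j_t)=\sum_{i\in I}O_{ji}\Phi_i(S^i_t)\qquad(j\in J,\ t\in[0,1])
\]
for a constant orthogonal matrix $O$. Each column of $O$ has at least two non-zero entries, since an entry $\pm1$ would disconnect the block. Apply the Darmois--Skitovich theorem to $\zeta_i=\sum_rc_r\Phi_i(S^i_{t_r})$, for arbitrary times $t_r$ and coefficients $c_r$. It shows that each $\Phi_i(S^i)$ is a Gaussian process.

The cross-covariance of $\Psi_j(Y^j)$ and $\Phi_i(S^i)$ is $O_{ji}$ times the covariance function of either process. So the covariance functions agree along links, and thus throughout the block. The increasing maps $\Phi_i,\Psi_j$ are onto $\R$, because $\Phi_i(S^i_1)$ and $\Psi_j(Y^j_1)$ are non-degenerate Gaussian variables. This proves \eqref{class} for such a block, with $\alpha_j=\Psi_j^{-1}$.

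For a block $(\{i\},\{j\})$, infinite depth says that the other sources have no influence of finite order on $Y^j$. As the vector fields need not be analytic, this does not yet exclude an influence that appears only after $S^i$ has travelled a positive distance. The following lemma, proved in Appendix \ref{app:long}, does so and completes the proof of Theorem \ref{thm:class}.

\begin{lemma}\label{lem:long}
For each block $(\{i\},\{j\})$ there is a smooth diffeomorphism $\alpha_j$ of $\R$ such that $Y^j=\alpha_j(S^i)$ almost surely.
\end{lemma}

\subsection{An Extension at the Critical Order}
Assumption \ref{ass} can be replaced by a diversity condition on the forecast variances.

\begin{proposition}\label{prop:crit}
Theorems \ref{thm:main} and \ref{thm:class} hold without Assumption \ref{ass} if the components of order $3/2$ are Gaussian and satisfy $\Var_t(S^i_{t+h})=\kappa_ih^3(1-\theta_ih+O(h^2))$ for $t\in(0,1)$, with constants $\kappa_i>0$ and pairwise distinct $\theta_i$.
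\end{proposition}
\begin{proof}
It suffices to rule out closed blocks of order $3/2$ with $|I|\geq2$. In such a block, $v_i=\frac38\kappa_ih^3(1-2\theta_ih+O(h^2))$. So the ratios $\sigma_i/\sigma_{i'}$, and with them the $\phi_i$, are constant. Normalise as in the proof of Lemma \ref{lem:rigid}, at a typical pair. By \eqref{cyc}, $\Gamma$ is alternating, so $\lambda=\tilde\lambda$ by \eqref{coef} and \eqref{lam}.

By Lemma \ref{lem:resample} at leading order, the number $\E_t\langle uf,f\rangle$ has the same value $\mu$, up to $O^*(h^4)$, for all $f=s_i$ and $f=y_j$ in the block. The same is true of $\E_t\langle Kf,f\rangle$. Applying Lemma \ref{lem:resample} to the inner product and using \eqref{coef}, we get on each link
\[
w_j=v_i+2h\,\psi_j'(0)\,q_j\,\mu+O^*(h^{4+\delta}).
\]
Some output is linked to two sources $i\neq k$. For these, $v_i/v_k=1+o(h)$, contrary to $\theta_i\neq\theta_k$.
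\end{proof}

\subsection{Related Work}
For memoryless mixtures, H\"alv\"a et al.\ \cite{SNICA} weakened the density conditions of \cite{HYM,SO} and allowed observation noise. For Gaussian sources and memoryless mixing, H\"alv\"a, So, Turner and Hyv\"arinen \cite{TP} characterise identifiability by distinct covariance kernels, extending the linear theory of \cite{BCM}. The obstruction \eqref{twin} is the one found there. Theorem \ref{thm:main} shows that it remains the only one for admissible non-Gaussian sources and for mixing with memory. The recent continuous-time results of Wang et al.\ \cite{WANG} use two environments and a memoryless observation map.

The closest result for mixing with memory that we know of is the independent innovation analysis of Morioka, H\"alv\"a and Hyv\"arinen \cite{IIA}. It treats the discrete-time model $X_t=f(X_{t-1},S_t)$, with temporally independent innovations from an exponential family modulated by an observed or hidden auxiliary variable. We need no such modulation.

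Viewing a nonlinear mixture as a locally linear mixture of velocities is due to Levin \cite{LEV} and Ehsandoust et al.\ \cite{EHS}, in the memoryless setting. Resampling one independent coordinate is the device of Efron and Stein \cite{ES}. The matrix $G$ of Step 5 is Bristol's relative gain array \cite{BRI}. The alternating solutions of \eqref{cyc} are related to the flat connections with skew torsion of Cartan and Schouten \cite{CS}, which suggested Example \ref{ex:res}.

\section{Examples of Applicable and Inapplicable Sources}\label{sec:examples}

\subsection{Volterra Processes With Path-Dependent Drift Are Admissible}

\begin{proposition}\label{prop:ex}
Let $H>1$ and $k(u)=u^{H-1/2}k_0(u)$, where $k_0\in C^\infty([0,1])$ and $k_0(0)\neq0$. Let $\mathsf B$ be a Brownian motion in a filtration $(\mathcal G_t)$, and let $b$ be bounded and progressively measurable. Let $R$ be a $\mathcal G_0$-measurable process which starts at $0$ and satisfies \ref{A1}. Then
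\[
Z_t=R_t+\int_0^tk(t-r)\,(\mathrm{d}\mathsf B_r+b_r\,\mathrm{d}r)
\]
is admissible of order $H$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:ex}.
\end{proof}

\noindent
Through their moving-average representations, this covers Mat\'ern processes of smoothness $H>1$ (minus their initial value) and integrated fractional Brownian motions of Hurst index $H-1$. It also covers integrated Ornstein--Uhlenbeck processes, for which $k(u)=(1-e^{-\theta u})/\theta$ and $\Var_t(Z_{t+h})=h^3/3-\theta h^4/4+O(h^5)$. By Proposition \ref{prop:crit}, any number of these with distinct rates can be identified. The drift $b$ may be any bounded measurable functional of the past, so $Z$ need not be Gaussian, stationary or Markov.

\begin{corollary}
The equivalence \eqref{main} holds for every admissible source whose orders are pairwise distinct. For an admissible Gaussian source satisfying Assumption \ref{ass}, it holds for all mixtures and demixings if and only if no two covariance functions are proportional.
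\end{corollary}
\begin{proof}
Twins have the same order, by Lemma \ref{lem:block}(i) applied to \eqref{twin}. For the second claim, a monotone map between two non-degenerate Gaussian laws on $\R$ is affine.
\end{proof}

\subsection{Two Counterexamples}\label{sec:counter}

\begin{example}[Contrastivity Does Not Suffice]\label{ex:ou}
Let $\mathrm{d}S=b(S)\mathrm{d}t+\mathrm{d}\mathsf B$ in $\R^2$, with $b(s)=-(\theta_1s_1,\theta_2s_2)$ and generic rates $\theta_1,\theta_2>0$. This source is $\gamma$-contrastive \cite[Proposition 2]{SO}, so Theorem \ref{thm:SO} applies to it. Let $\mathsf J$ be the rotation by $\pi/2$. Consider the mixture $X=(S,\vartheta)$ and the demixing $Y$ given by the Stratonovich equations
\[
\mathrm{d}\vartheta=2\langle\mathsf Jb(S),\circ\,\mathrm{d}S\rangle,\qquad \mathrm{d}Y=e^{\vartheta\mathsf J}\circ\mathrm{d}S .
\]
The It\^o correction in the second equation is $e^{\vartheta\mathsf J}\mathsf J^2b(S)\mathrm{d}t$, which cancels the drift. So $\mathrm{d}Y=e^{\vartheta\mathsf J}\mathrm{d}\mathsf B$, and $Y$ is a planar Brownian motion by L\'evy's theorem. Hence $Y$ is IC. But $Y\notin\DP\cdot S$, because $\mathrm{d}[Y,S]/\mathrm{d}t=e^{\vartheta\mathsf J}$ is not always a monomial matrix.
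\end{example}

\begin{example}[Assumption \ref{ass} Cannot Be Dropped From Theorem \ref{thm:class}]\label{ex:res}
In Example \ref{ex:body}, let $\dot S$ be a Brownian motion in $\R^3$, so that $H_1=H_2=H_3=3/2$. Let $\dot Y=X\dot S$ be the angular velocity in the laboratory frame. Then $\mathrm{d}\dot Y=X\,\mathrm{d}\dot S+X(\dot S\times\dot S)\mathrm{d}t=X\,\mathrm{d}\dot S$. So $\dot Y$ is a Brownian motion, and $Y$ is IC. Here $A_{ji}B_{ij}=X_{ji}^2$ is not constant, whereas \eqref{class} and \ref{A3} would force it to equal $O_{ji}^2$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
\noindent
For admissible sources satisfying Assumption \ref{ass}, passing from instantaneous mixtures to controlled differential equations costs nothing in identifiability. In particular, suppose that there are no twins and that a family of demixings contains one with independent components. Then any non-negative contrast which vanishes exactly on IC processes, such as the signature contrast of \cite{SO} under its moment conditions, is minimised over this family only by elements of $\DP\cdot S$.

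Several questions remain. The components in Example \ref{ex:res} are twins, so we do not know whether Theorem \ref{thm:main} needs Assumption \ref{ass}. We have also not treated orders $H\leq1$, apart from Example \ref{ex:ou}, or equations with an uncontrolled drift term.

\appendix
\section{Technical Lemmas and Proofs}

\subsection{Proof of Lemma \ref{lem:resample}}\label{app:resample}
Under $\PP_t$, let $S'$ arise from $S$ by replacing $S^i$ with an independent copy, and mark the associated objects by primes. Put $D=s_i-s_i'$ and $E=y_j-y_j'$. The variable $s_i'$ is centred and independent of $S$, and $(S,S')$ is exchangeable. Hence
\begin{equation}\label{half}
\E_t\fb(y_j,s_i)=\tfrac12\E_t\fb(E,D),\qquad\E_t\fb(Ts_i,s_i)=\tfrac12\E_t\fb(TD,D)
\end{equation}
for each deterministic bounded operator $T$.

Call an outcome \emph{good} if $\dot S$ and $\dot S'$ stay within $h^\delta$ of $p$ on $[t,t+h\ell]$. By \ref{A1} with $\gamma>1+\delta$ and Markov's inequality, the other outcomes have probability $O(h^\infty)$. They contribute $O(h^\infty)$ to \eqref{half} when $\|T\|=O^*(1)$, because $E$ is bounded and $\sup|D|$ has bounded moments.

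Fix a good outcome. Put $\Delta=S^i-S'^i$, and let $(X^\theta,Y^\theta)$ be driven by $S^\theta=S'+\theta(S-S')$, $0\leq\theta\leq1$. For small $h$ these trajectories stay within $O(h\ell)$ of $x$ in a chart, and the truncation of $y_j$ is inactive. Write $\partial_\theta X^\theta=V_i(X^\theta)\Delta+\eta$. The variational equation becomes
\[
\dot\eta=\sum_k\dot S^{\theta,k}\big(DV_k\,\eta+(DV_k\,V_i-DV_i\,V_k)\Delta\big),\qquad\eta_t=0,
\]
where $DV_k$ is the Jacobian. Gronwall's inequality therefore gives
\begin{equation}\label{eta}
\big|\partial_\theta X^\theta_r-V_i(X^\theta_r)\Delta_r\big|=|\eta_r|\leq C\int_t^r|\Delta| .
\end{equation}
Differentiating $\dot Y^\theta=A(X^\theta)\dot S^\theta$ in $\theta$ and integrating by parts in time, we get
\[
\partial_\theta Y^{\theta,j}_r=A_{ji}(X^\theta_r)\Delta_r+\int_t^r\sum_k\dot S^{\theta,k}\big[(V_iA_{jk}-V_kA_{ji})(X^\theta)\Delta+\mathrm{d}A_{jk}(\eta)\big].
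\]
At $r=t+hu$ we have $A_{ji}(X^\theta_r)=A_{ji}(x)+h\beta u+O^*(h^{1+\delta})$. The coefficient of $\Delta$ under the integral is $\lambda+O^*(h^\delta)$. By \eqref{eta}, the term containing $\eta$ is at most $Ch^2K^2|D|(u)$. Integrating over $\theta$ and using $\|K\|\leq1$,
\[
\big\|E-(A_{ji}+h\beta u+h\lambda K)D\big\|=O^*(h^{1+\delta})\|D\|,
\]
uniformly over good outcomes. Together with \eqref{half}, this is the first formula.

For the second, resample $Y^j$ instead. As $Y$ is IC, the resampled output has the same law as $Y$. So with probability $1-O(h^\infty)$, both output velocities stay within $Ch^\delta$ of $q$ on the window. The same computation now applies to the fields $W_l$ and the matrix $B$.\qed

\subsection{Proof of Lemma \ref{lem:spec}}\label{app:spec}
Write $H=H_i$, $P=h^{-2H}P_i$ and $F=h^{-H}\rho s_i$, extended by zero to $\R$. Then $P$ is the mean squared modulus of the Fourier transform of $F$.

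The path $S^i-\E_tS^i$ vanishes on $[0,t]$, and its $C^\gamma$-norm is square integrable for each $\gamma<H$. Hence $\E_t\|F\|_{C^\gamma}^2=O^*(h^{2\gamma-2H})$. The support of $F$ has length at most $\ell$, and $\gamma$ can be taken arbitrarily close to $H$. Passing to Sobolev norms, we get
\begin{equation}\label{upper}
\sup P=O^*(1),\qquad\int(1+\xi^2)^\gamma P\,\mathrm{d}\xi=O^*(1)\quad\text{for each }\gamma<H .
\end{equation}
For lower bounds, let $\gamma>H$. By \ref{A2} and the tower property, there is $c_t>0$ such that
\begin{equation}\label{lower}
\E_t(S^i_{r+a}-\zeta)^2\geq c_t\,a^{2\gamma}
\end{equation}
for all $r\geq t$, all small $a>0$ and all $\zeta$ measurable at time $r$. (Take $r,a$ rational first, and then use continuity.) With $r=t$, together with \eqref{upper} and Plancherel's theorem, this gives
\begin{equation}\label{mass}
2\pi h^{-2H}v_i=\int P=h^{o(1)} .
\end{equation}

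Fix an integer $N>H$ and $\theta>0$, and put $\eta=h^\theta$. For $u\in[0,1]$, the $N$-th forward difference of $F$ with step $\eta$ is $F(u+N\eta)$ plus a term which is measurable at time $t+h(u+(N-1)\eta)$. By \eqref{lower}, its mean square is at least $c\,h^{-2H}(h\eta)^{2\gamma}$. Taking this difference multiplies the Fourier transform by $(e^{\mathrm{i}\eta\xi}-1)^N$. So Plancherel's theorem gives the lower bound, and \eqref{upper} the upper bound, in
\begin{equation}\label{tail}
\int\min(1,|h^\theta\xi|)^{2N}P\,\mathrm{d}\xi=h^{2\theta H+o(1)} .
\end{equation}
In particular, the mass of $P$ outside $[-h^{-\theta},h^{-\theta}]$ is $O^*(h^{2\theta H})$.

(i) Suppose $c\neq0$, and put $R=h^{-\theta}$. The function $\im(z^{-n})$ is rational in $\xi$ and not identically zero. So there is $n'$ such that its modulus is at least $R^{-n'}$ on $[-R,R]$, outside the $R^{-1}$-neighbourhoods of its finitely many zeros. Hence
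\[
\int P=O(h^\eps R^{n'+1})+O^*(R^{-1})+O^*(R^{-2H}).
\]
For small $\theta$ this contradicts \eqref{mass}.

(ii) If $b=0$, use (i). Otherwise put $\kappa=-c/b$. Since $\im(z^{-1})=-\xi/(1+\xi^2)$, the hypothesis says that $\big((1+\xi^2)^\kappa P\big)'=O(h^\eps)(1+\xi^2)^\kappa$. Let $R=h^{-\theta_0}$ with $\theta_0>0$ small enough. Integration gives
\[
\int_{-R}^R\big|P(\xi)-P(0)(1+\xi^2)^{-\kappa}\big|\,\mathrm{d}\xi=O(h^{\eps/2}).
\]
Choose $0<\theta<\min(\theta_0,\eps/(4H))$. Then both this error and the mass of $P$ outside $[-R,R]$ are negligible in \eqref{mass} and \eqref{tail}. Dividing \eqref{tail} by \eqref{mass},
\[
\frac{\int_{-R}^R\min(1,|h^\theta\xi|)^{2N}(1+\xi^2)^{-\kappa}\mathrm{d}\xi}{\int_{-R}^R(1+\xi^2)^{-\kappa}\mathrm{d}\xi}=h^{2\theta H+o(1)} .
\]
The left-hand side equals $h^{\theta\nu+o(1)}$ with $\nu=\min(2N,\max(0,2\kappa-1))$. As $0<2H<2N$, it follows that $2\kappa-1=2H$.\qed

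\subsection{Proof of Lemma \ref{lem:scale}}\label{app:scale}
We first note a consequence of full support. Let $\Theta$ be continuous on an open set $\cO\subseteq L^1$, and suppose that on $\{\dot S\in\cO\}$ the variable $\Theta(\dot S)$ almost surely equals a measurable function of $S^i$. Then $\Theta(e)=\Theta(e')$ for all $e,e'\in\cO$ with $e^i=e'^i$. Indeed, take products of small balls around $e$ and $e'$ with the same $i$-th factor. By \ref{A3} and Fubini's theorem, they contain one point each at which $\Theta$ takes the same value. Now let the radii shrink. The same holds for the outputs, since $\dot Y$ is IC and, being a homeomorphic image of $\dot S$, has full support.

Let $e_*$ be a control which reaches $x$ at time $1/4$ and vanishes afterwards. Take $t=1/2$, and write $x(e)$ for the state at time $t$ under the control $e$. Let $\cO$ be a product of balls around $e_*$ on which $x(e)\in U$. If $U=\cR$, let $\cO=L^1$. Below, $h\to0$ along a fixed sequence, and `almost every' refers to the law of $\dot S$.

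Fix distinct $i_0,i_1\in I$. By Lemma \ref{lem:block}(ii), for almost every $e\in\cO$,
\[
v_{i_0}(e^{i_0})/v_{i_1}(e^{i_1})\longrightarrow(\sigma_{i_0}/\sigma_{i_1})^2(x(e)).
\]
By Fubini's theorem we can freeze all components except $e^{i_0}$ so that this still holds for almost every $e^{i_0}$. Let $c_h$ be the resulting deterministic value of $v_{i_1}$. Then $v_{i_0}/c_h$ converges almost everywhere on $\cO$ to a continuous positive function. By Lemma \ref{lem:block}(ii) again, there is a continuous $\Lambda>0$ on $\cO$ such that almost everywhere
\[
\sqrt{v_i/c_h}\to\Lambda(e)\sigma_i(x(e)),\qquad\sqrt{w_j/c_h}\to\Lambda(e)\tau_j(x(e))\qquad(i\in I,\ j\in J).
\]
Rescale $c_h$ so that $\Lambda(e_*)=1$. By the first paragraph, $\Lambda\sigma_i$ depends only on the $i$-th component of the control, and $\Lambda\tau_j$ only on the $j$-th output.

Now take a solution as in the lemma and stop it at any time, with terminal value $(X,S,Y)$. Reparametrise its control to $[1/4,1/2]$ and add it to $e_*$, obtaining a control $e$ with $x(e)=X$. Let $e'$ be obtained by adding only the $i$-th component, so that $x(e')=e^{S^iV_i}x$. Under the smallness assumption, $e,e'\in\cO$. Comparing $e'$ with $e_*$ in component $i'$ gives $\Lambda(e')\sigma_{i'}(x(e'))=\sigma_{i'}(x)$. Comparing $e$ with $e'$ in component $i$ then gives
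\[
\Lambda(e)\sigma_i(X)=\Lambda(e')\sigma_i(x(e'))=\phi_i(S^i).
\]
Keeping only the $j$-th output instead gives $\Lambda(e)\tau_j(X)=\psi_j(Y^j)$ in the same way. The quotient is \eqref{scale}.\qed

\subsection{Proof of Lemma \ref{lem:resp}}\label{app:resp}
For $n=0$ this is \eqref{zero}, with $c=A_{jk}$ and $\tilde c=B_{il}$. So let $n\geq1$, in which case the block is closed. We resample $S^k$ or $Y^l$ as in Appendix \ref{app:resample}.

Suppose $|I|\geq2$. By \eqref{local}, on good outcomes resampling $S^k$ does not change $y_j$, and resampling $Y^l$ does not change $s_i$. So $C_{jk}$ and $C_{li}$ are $O(h^\infty)$, and we take $c=\tilde c=0$.

Suppose the block is $(\{i\},\{j\})$. Put $a_r=V_i^rA_{ji}$ and $d_r(u)=a_r(X_{t+hu})-a_r(X'_{t+hu})$, where $S^k$ has been resampled. For $r<n-1$, all fields other than $V_i$ annihilate $a_r$ on $U$. Since $S^i$ is unchanged, on good outcomes
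\[
E=hK(\dot S^id_0),\qquad d_r=hK(\dot S^id_{r+1})\quad(r<n-1).
\]
By \eqref{eta} with $k$ in place of $i$, we have $\|d_{n-1}-V_ka_{n-1}(x)D\|=O^*(h)\|D\|$. Hence
\[
\|E-c\,h^nK^nD\|=O^*(h^{n+\delta})\|D\|,\qquad c=p_i^n\,V_ka_{n-1}(x).
\]
With \eqref{half}, this gives the first formula. If $n=m$, then for some $k$ the coefficient $c$ is non-zero on a non-empty open subset of $U\times\R^d$, and this subset contains a typical pair.

The second formula follows in the same way once we know that $W_lW_j^rB_{ij}=0$ on $U$ for $l\neq j$ and $r<n-1$. Here $B_{ij}=1/a_0$, and both $W_l$ and $W_j-V_i/a_0$ are combinations of the $V_k$ with $k\neq i$. By induction on $r\leq n-1$, the function $W_j^rB_{ij}$ is therefore a smooth function of $a_0,\ldots,a_r$ on $U$. For $r<n-1$, such a function is annihilated by $W_l$.\qed

\subsection{Proof of Lemma \ref{lem:long}}\label{app:long}
Relabel the outputs so that $I=J$ in every block. Then $i=j$, and $A$ is block diagonal on $\cR$. Define
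\[
F_t(s)=Y^j_t+\int_0^{s-S^j_t}A_{jj}(e^{aV_j}X_t)\,\mathrm{d}a .
\]
This is the value that $Y^j$ would take if, after time $t$, only $S^j$ moved and ended at $s$. It is a smooth function of $(X_t,S^j_t,Y^j_t,s)$. As $W_j=V_j/A_{jj}$ on $\cR$ and $W_j$ is complete, $F_t$ is a diffeomorphism of $\R$.

\emph{Claim: under $\PP_t$, the variables $Y^j_1$ and $F_t(S^j_1)$ have the same law.}

Let $N=\sum_{k\neq j}\int_t^1|\dot Y^k|$. Let $N^\circ$ be the same quantity for the trajectory in which $S^j$ is frozen from time $t$ on. Then $N$ is independent of $Y^j$, and $N^\circ$ is independent of $S^j$. The frozen trajectory stays near $x$ when either $N^\circ$ or $\sum_{k\neq j}\int_t^1|\dot S^k|$ is small, and these two quantities are then comparable. So by \ref{A4}, with $L$ the largest of the exponents there, the function $\Pi(\eps)=\PP_t(N^\circ\leq\eps)$ satisfies $\Pi(\eps)\geq\exp(-C\eps^{-L})$ for small $\eps$. Fix an integer $n>L+2$. Then
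\begin{equation}\label{liminf}
\liminf_{\eps\downarrow0}\Pi(\eps+3\eps^n)/\Pi(\eps)=1,
\end{equation}
since otherwise iteration between $\eps$ and $2\eps$ would give $\Pi(\eps)\leq\exp(-c\,\eps^{1-n})$.

Fix $R$, and consider the events
\[
\Omega_S=\Big\{\int_t^1|\dot S^j|\leq R\Big\},\qquad\Omega_Y=\Big\{\int_t^1|\dot Y^j|\leq R\Big\}.
\]
Suppose that either $\Omega_S\cap\{N^\circ\leq\eps\}$ or $\Omega_Y\cap\{N\leq\eps\}$ occurs, with $\eps$ small. By Gronwall's inequality for the fields $V$ or $W$, respectively, $X$ stays within $O(\eps)$ of the trajectory driven by the $j$-th component alone. In particular, it stays in a compact set depending only on $x$ and $R$. It follows that $\int_t^1|\dot S^k|=O(\eps)$ for $k\neq j$, and that $Y^j_1=F_t(S^j_1)+O(\eps)$.

Freezing $S^j$ does not change the outputs of blocks with two or more sources, by \eqref{local}. For another block $(\{k\},\{k\})$, infinite depth gives $\frac{\mathrm{d}}{\mathrm{d}r}V_k^mA_{kk}(X_r)=V_k^{m+1}A_{kk}(X_r)\dot S^k_r$ for all $m$. Integrating $n$ times,
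\[
A_{kk}(X_r)=\sum_{m<n}V_k^mA_{kk}(x)\frac{(S^k_r-S^k_t)^m}{m!}+O(\eps^n),
\]
and the same expansion holds along the frozen trajectory. Hence $|N-N^\circ|=O(\eps^{n+1})$, which is at most $\eps^n$ for small $\eps$.

Let $\varphi\geq0$ be bounded and Lipschitz. The two independence relations now give
\begin{align*}
\E_t[\varphi(Y^j_1)]\;\PP_t(N\leq\eps+\eps^n)&\geq\big(\E_t[\varphi(F_t(S^j_1));\Omega_S]-O(\eps)\big)\,\Pi(\eps),\\
\PP_t(\Omega_Y)\;\PP_t(N\leq\eps+\eps^n)&\leq\Pi(\eps+3\eps^n).
\end{align*}
Use \eqref{liminf} and then let $R\to\infty$. This yields $\E_t\varphi(Y^j_1)\geq\E_t\varphi(F_t(S^j_1))$. The same inequality for $\sup\varphi-\varphi$ proves the claim.

By the claim and the tower property, for rational $0<t\leq r<1$,
\begin{equation}\label{mart}
\E_t\varphi(F_r(S^j_1))=\E_t\varphi(Y^j_1)=\E_t\varphi(F_t(S^j_1)).
\end{equation}
Let $\varphi'\in C_c^\infty(\R)$. We differentiate \eqref{mart} at $r=t$. The event that $|\dot S-p|\leq1$ on $[t,r]$ has probability $1-o(r-t)$, by \ref{A1}. On this event the state stays near its value at time $t$. As the maps $F$ are monotone and $F_t$ is onto, the supports of $\varphi'\circ F_{r'}$, $t\leq r'\leq r$, then lie in a fixed compact interval. So the difference quotients are uniformly bounded on this event, and dominated convergence gives
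\[
\E_t\big[\varphi'(F_t(S^j_1))\,(\partial_tF_t)(S^j_1)\big]=0 .
\]
Since $\varphi'$ is arbitrary and $F_t$ is a diffeomorphism, $(\partial_tF_t)(S^j_1)=0$ almost surely. This holds for all rational $t\in(0,1)$, and by continuity for all $t$. Therefore $Y^j_1=F_1(S^j_1)=F_0(S^j_1)$ almost surely.

By \ref{A3} and continuity, this identity holds for every control in $L^1$. Applying it to controls stopped at time $t$ gives $Y^j_t=F_0(S^j_t)$ for all $t$. The map $\alpha_j=F_0$ is deterministic.\qed

\subsection{Proof of Proposition \ref{prop:ex}}\label{app:ex}
The Wiener integral satisfies \ref{A1} by Kolmogorov's criterion, applied to its derivatives. The drift term is bounded in $C^\gamma$ for $\gamma<H$. Given $\mathcal G_t$, the standard deviation of $Z_{t+h}$ is at least $ch^H-Ch^{H+1/2}$ for small $h$. This gives \ref{A2}, because a deterministic lower bound on the conditional variance passes to smaller $\sigma$-fields.

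Now let $b=0$. Given $\mathcal G_t$, we have $\dot Z=m+G$ on $[t,1]$, where $m$ is a known H\"older function and $G_r=\int_t^rk'(r-a)\,\mathrm{d}\mathsf B_a$. Convolution with $k$ is the fractional integral of order $H+\frac12$ composed with an invertible Volterra operator of the second kind. Hence, for some $n$, every smooth $\varphi$ vanishing near $t$ lies in the Cameron--Martin space of $G$, with norm $|\varphi|_G\leq C\|\varphi\|_{C^n}$.

We use two standard bounds \cite[Section 3]{LS}. First, $\PP(\|G+\varphi\|_\infty\leq\eps)\geq e^{-|\varphi|_G^2/2}\,\PP(\|G\|_\infty\leq\eps)$. Second, a centred Gaussian process with $\E(G_r-G_{r'})^2\leq C|r-r'|^{2\gamma}$ satisfies $\PP(\|G\|_\infty\leq\eps)\geq\exp(-C'\eps^{-1/\gamma})$ for small $\eps$. For $t=0$ they give \ref{A3}, since these $\varphi$ are dense in $L^1$. For $t>0$, cutting off and mollifying $m$ produces such a $\varphi$ with $\|m-\varphi\|_{L^1}\leq\eps$ and $\|\varphi\|_{C^n}$ bounded by a fixed power of $1/\eps$, for all small $\eps$. This gives \ref{A4} conditionally on $\mathcal G_t$.

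For general $b$, Girsanov's theorem removes the drift under an equivalent measure $\mathbb Q$, and $\mathbb Q(\,\cdot\mid\mathcal G_t)\leq C\,\PP(\,\cdot\mid\mathcal G_t)^{1/2}$ by the Cauchy--Schwarz inequality. So both properties persist. Finally, if the bound in \ref{A4} holds given $\mathcal G_t$ for $\eps$ below a random $\eps_0>0$, then it holds for $\PP_t$ up to the factor $\PP_t(\eps_0>\eps)$. This factor tends to $1$ and is absorbed by increasing $L$.\qed

\end{document}
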